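# Multiplicity patterns that induce spectral dominance for single-delay retarded equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines every pattern of root multiplicities that forces spectral dominance in a scalar linear retarded equation with real coefficients and one delay. A pattern may involve any number of real roots and of multiple complex conjugate pairs, and nothing is assumed about their positions. Given a bound on the order of the delayed term, we obtain necessary and sufficient conditions for a pattern to occur in an equation of order $n$. We then show that such a pattern always contains the rightmost roots if and only if it cannot occur in order $n-1$. The proof combines an electrostatic identity for simple roots, a convexity property on the real axis, and a Loewner flow of quasipolynomials.

## 1. Introduction

This paper deals with the scalar delay equation
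$$y^{(n)}(t)+\sum_{k=0}^{n-1}a_ky^{(k)}(t)+\sum_{k=0}^{m}\alpha_ky^{(k)}(t-\tau)=0, \tag{1}$$
with real coefficients and a fixed delay $\tau>0$. Its characteristic function is
$$\Delta(s)=P(s)+e^{-s\tau}Q(s). \tag{2}$$
We denote by $\mathcal Q_{n,m}$ the set of functions (2) in which $P$ and $Q$ are nonzero real polynomials with $\deg P=n$ and $\deg Q\le m$.

In the retarded case $m<n$, each right half-plane contains finitely many roots of $\Delta$, and the rightmost ones govern the growth of the solutions of (1) (Hale and Verduyn Lunel, 1993).

**Definition 1.** A root of $\Delta$ is *dominant* if no root has a larger real part. A real root, or a conjugate pair, is *strictly dominant* if all other roots have smaller real parts.

Multiplicities alone sometimes identify the dominant roots, a property called *multiplicity-induced dominance* (MID). A real root of the largest possible multiplicity $n+m+1$ is strictly dominant. This was proved for $(n,m)=(2,1)$ by Boussaada et al. (2020), for $m=n-1$ by Mazanti et al. (2021), and for all $m<n$ by Boussaada et al. (2022). Dominance induced by a maximal number of distinct real roots was studied for $m=0$ by Bedouhene et al. (2020), and for first-order neutral equations by Tamekue et al. (2024).

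Nonreal roots never reach the multiplicity $n+m+1$ (Boussaada and Niculescu, 2016). Nevertheless, Mazanti et al. (2020) showed that a pair of double roots is always strictly dominant when $(n,m)=(2,1)$, and they raised the problem of higher orders. Their result is our starting point. It shows that multiplicity can induce dominance even when it is shared between several points. This suggests considering all possible ways of sharing it.

**Definition 2.** A *pattern* is a list of integers $\Pi=(\mu_1,\dots,\mu_r;\nu_1,\dots,\nu_\ell)$ with $r,\ell\ge0$, $\mu_i\ge1$ and $\nu_j\ge2$. A *realization* of $\Pi$ in $\mathcal Q_{n,m}$ consists of a function $\Delta\in\mathcal Q_{n,m}$ and a choice of $r$ distinct real roots of multiplicities $\mu_i$ and $\ell$ distinct pairs of nonreal conjugate roots of multiplicities $\nu_j$. The chosen roots are called *marked*. A realizable pattern *induces dominance* if, in each of its realizations, every dominant root is marked.

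We address two questions.

**(Q1)** Which patterns can be realized in $\mathcal Q_{n,m}$?

**(Q2)** Which of them induce dominance?

Theorem 3 answers both for all $m<n$. It contains the MID results quoted above. To our knowledge, no earlier result treats patterns with two or more multiple pairs, or patterns in which real and nonreal roots induce dominance only jointly.

Some of our tools come from other subjects. The equilibrium identity of Section 2.2 is of the kind found by Stieltjes for orthogonal polynomials (Szegő, 1975, §6.7). The decomposition of the plane by the preimage of the real line follows the treatment of rational functions by Eremenko and Gabrielov (2002), and Loewner flows along such preimages appear in Peltola and Wang (2024). The idea of deforming a complex pair into a real multiple root is taken from Mazanti et al. (2020).

Section 2 states and proves the main result. Section 3 gives examples.

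## 2. Main result

For a pattern $\Pi$, set
$$N=\sum_{i=1}^r\mu_i,\qquad E=\sum_{j=1}^\ell(\nu_j-1).$$

**Theorem 3.** *Let $n,m\ge0$, let $\tau>0$, and let $\Pi$ be a pattern. In (b)–(d), assume that $m<n$.*

(a) *The pattern $\Pi$ is realizable in $\mathcal Q_{n,m}$ if and only if*
$$N+2E\le n+m+1\qquad\text{and}\qquad E\le\lfloor n/2\rfloor+\lfloor m/2\rfloor. \tag{3}$$

(b) *If $N+2E=n+m+1$, then in every realization all dominant roots are marked.*

(c) *If $n$ is even and $E=n/2+\lfloor m/2\rfloor$, then in every realization all dominant roots are marked and nonreal.*

(d) *Every other realizable pattern has a realization in which no marked root is dominant.*

*Consequently, for $m<n$, a pattern realizable in $\mathcal Q_{n,m}$ induces dominance if and only if it is not realizable in $\mathcal Q_{n-1,m}$.*

**Remark 4.** In cases (b) and (c), equation (1) is exponentially stable if and only if the marked roots have negative real parts. These roots need not lie on a common vertical line, and their frequencies are not restricted.

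**Remark 5.** The theorem does not say which of several marked roots is dominant. Nor does (a) say that their positions can all be prescribed.

The rest of this section contains the proof. By rescaling $s$, we take $\tau=1$. We write $\mathbb H$ for the open upper half-plane, $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$, and $\mu(z)$ for the multiplicity of a root $z$.

### 2.1 Counting critical points

In this subsection $n$ and $m$ are arbitrary. Unless stated otherwise, $P$ and $Q$ are coprime. Define
$$R=-e^{s}\frac PQ,\qquad T=\frac1{R-1},\qquad W=PQ+P'Q-PQ'.$$
Then
$$R'=-\frac{e^sW}{Q^2},\qquad T'=\frac{e^{-s}W}{\Delta^2}. \tag{4}$$
The roots of $\Delta$ are the solutions of $R=1$. There are infinitely many by Picard's theorem. Only finitely many are real, because $R$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$.

The critical points of $R$, viewed as a map to the Riemann sphere, are the $n+\deg Q$ zeros of $W$. A root $z$ accounts for $\mu(z)-1$ of them. A critical point that is not a root is called *free*.

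A *cell* is a component of $R^{-1}(\mathbb C\setminus\mathbb R)$. A *lap* is a maximal open real interval without critical points.

**Lemma 6.** *The only asymptotic values of $R$ are $0$ and $\infty$. A cell containing $k$ critical points covers a half-plane with at most $k+1$ sheets. If a cell borders $j$ disjoint real intervals without critical points, each mapped by $R$ onto $\widehat{\mathbb R}$ minus a point, then it has at least $j+1$ sheets.*

*Proof.* Suppose that $R$ has a finite nonzero limit along a path tending to infinity. A continuous branch of $\log R=s+(n-\deg Q)\log s+O(1)$ is then bounded on the path. Taking real parts gives $\operatorname{Re}s=O(\log|s|)$, so $\arg s$ is bounded. Taking imaginary parts then shows that $\operatorname{Im}s$ is bounded, a contradiction.

Each cell is therefore a branched covering of a half-plane. Its monodromy is transitive, and its generators are products of $k$ transpositions in all. Hence there are at most $k+1$ sheets.

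For the last assertion, let $D\subset\mathbb H$ be a cell. It is not dense in $\mathbb H$, since $R$ is open and $\mathbb H$ contains a root. Thus $\partial D\cap\mathbb H$ is uncountable, and contains a point $z$ such that $R(z)$ is attained on each of the $j$ intervals. The values of $R$ at points of $D$ close to $z$ are attained at least $j+1$ times in $D$. ∎

We shall use the Nevanlinna representation of a holomorphic map $\phi:\mathbb H\to\mathbb H$ (Donoghue, 1974):
$$\phi(\zeta)=\alpha+\beta\zeta+\int_{\mathbb R}\Big(\frac1{x-\zeta}-\frac x{1+x^2}\Big)\,d\varrho(x). \tag{5}$$
Here $\alpha\in\mathbb R$, $\beta\ge0$, and $\varrho$ is a positive measure. It has no mass on open intervals to which $\phi$ extends continuously with real values.

**Lemma 7.** *Assume that all free critical points are real.*

(a) *The function $R$ maps each lap injectively onto an open arc of $\widehat{\mathbb R}$ with distinct endpoints.*

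(b) *The function $Y=|T'|^{-1/2}$ is convex on each real interval containing no root and no critical point.*

*Proof.* All critical values lie in $\widehat{\mathbb R}$, so every cell has one sheet. Applying this and the last assertion of Lemma 6 to the cell above a lap gives (a).

One of $\pm T$ maps this cell conformally onto $\mathbb H$. By (5) and the Cauchy–Schwarz inequality, its inverse $\phi$ satisfies $2\phi'\phi'''\ge3(\phi'')^2$ at the finite points of the image of the lap. So the Schwarzian derivative $S\phi$ is nonnegative there, and $ST\le0$ on the lap. Assertion (b) follows from $Y''=-\frac12(ST)Y$. ∎

Let $N(\Delta)$ and $E(\Delta)$ be the values of $N$ and $E$ obtained by marking all real roots and all multiple pairs of $\Delta$.

**Lemma 8.** *Let $\Delta\in\mathcal Q_{n,m}$, and let $d\ge0$ be the degree of $\gcd(P,Q)$. Then*
$$N(\Delta)+2E(\Delta)\le n+m+1-d,\qquad E(\Delta)\le\lfloor (n-d)/2\rfloor+\lfloor m/2\rfloor.$$
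*If $N(\Delta)+2E(\Delta)=n+m+1$, then $d=0$ and the following holds.*

(I) *There is one simple free critical point in each gap between consecutive real roots, and there is no other free critical point.*

*Proof.* Multiplication by a real polynomial of degree $d$ increases $N+2E$ by at most $d$, and $E$ by at most $\lfloor d/2\rfloor$. We may therefore assume that $d=0$. If there are $r$ distinct real roots and $f$ free critical points, counted with multiplicity, then
$$N(\Delta)-r+2E(\Delta)+f=n+\deg Q\le n+m.$$
If $r=0$, the first inequality follows and is strict.

Let $r\ge1$, and suppose that $j$ of the $r-1$ gaps contain no critical point. Each of these is mapped onto $\widehat{\mathbb R}\setminus\{1\}$. By Lemma 6, the cells above them contain at least $j$ critical points, all free, and so do the conjugate cells. Hence $f\ge(r-1-j)+2j$. This proves the first inequality, and equality forces $j=0$ and (I).

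The second inequality follows from $2E(\Delta)\le n+m$, unless $n$ and $m$ are odd and $2E(\Delta)=n+m$. In that case there is no free critical point, and $\mathbb R$ is a single lap. Since $R(-\infty)=0$, Lemma 7(a) shows that $P$ has no real zero. This is impossible in odd degree. ∎

### 2.2 Simple roots are in equilibrium

From now until Section 2.5, we assume that $m<n$. The large roots then satisfy
$$\operatorname{Re}z=-(n-\deg Q)\log|z|+O(1). \tag{6}$$
In the sums below, $z$ runs over the distinct roots, with conjugate terms grouped. The index $c$ runs over the free critical points, with multiplicity.

**Lemma 9.** *The function $A=-T''/T'$ is given by*
$$A(s)=\sum_z\frac{\mu(z)+1}{s-z}-\sum_c\frac1{s-c}. \tag{7}$$
*At every simple root $s_0$,*
$$\sum_{z\ne s_0}\frac{\mu(z)+1}{s_0-z}=\sum_c\frac1{s_0-c}. \tag{8}$$

*Proof.* Since $\Delta$ has order one, (6) gives $\sum_{z\neq0}\mu(z)(1+|\operatorname{Re}z|)/|z|^2<\infty$. Hadamard's factorization then yields
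$$\frac{\Delta'}{\Delta}(s)=\beta+\sum_z\frac{\mu(z)}{s-z}$$
for a constant $\beta$. Add the values at $s=x$ and $s=-x$, and let $x\to+\infty$. The left-hand side tends to $-1$. The series becomes
$$\sum_z\mu(z)\frac{2(x^2-|z|^2)\operatorname{Re}z}{|x^2-z^2|^2}.$$
All but finitely many of its terms are $O(|\operatorname{Re}z|/(x^2+|z|^2))$, so it tends to $0$. Thus $\beta=-1/2$. By (4), $A=1+2\Delta'/\Delta-W'/W$, which gives (7).

At a simple root, $T'$ has a double pole with zero residue. Hence $A(s)=2/(s-s_0)+O(s-s_0)$, which is (8). ∎

**Corollary 10.** *If there is no free critical point, then every dominant root is multiple.*

*Proof.* At a simple dominant root, the left-hand side of (8) has positive real part, by (6). The right-hand side is zero. ∎

In electrostatic terms, roots carry positive charges and free critical points carry negative ones. We must now show that, in cases (b) and (c), the negative charges cannot keep an unmarked root in the rightmost position.

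### 2.3 Real free critical points and proof of (b)

Throughout this subsection, the free critical points are real, and we examine a simple nonreal dominant root. After a real translation, it is $i\omega$ with $\omega>0$.

Let $z_j=-\xi_j+i\eta_j$ be the other roots in $\mathbb H$, so that $\xi_j\ge0$. Put $\rho_j=|z_j|$ and $k_j=\mu(z_j)+1\ge2$, and define
$$u_j(s)=\frac1{s-z_j}+\frac1{s-\overline z_j},\qquad h(x)=x^2+\omega^2,\qquad p(x)=\frac x{h(x)},$$
$$\varepsilon_j=\frac{2\xi_j}{\rho_j^2+\omega^2},\qquad\kappa=\sum_jk_j\varepsilon_j>0.$$
Write the real roots as $-t_i$, with $t_i\ge0$ and $q_i=\mu(-t_i)+1\ge2$. Write the free critical points as $-b_i$. For real $x$, formula (7) reads
$$A(x)=4p(x)+\sum_jk_ju_j(x)+\sum_i\frac{q_i}{x+t_i}-\sum_i\frac1{x+b_i}. \tag{9}$$
A direct computation gives
$$u_j(i\omega)=\frac{2\xi_j(\rho_j^2+\omega^2)+2i\omega(\rho_j^2-\omega^2-2\xi_j^2)}{(\rho_j^2-\omega^2)^2+4\xi_j^2\omega^2}. \tag{10}$$
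The denominator is at most $(\rho_j^2+\omega^2)^2$, so $\operatorname{Re}u_j(i\omega)\ge\varepsilon_j$. The real part of (8) therefore yields
$$\kappa+\sum_iq_ip(t_i)\le\sum_ip(b_i). \tag{11}$$
Finally, $A=2Y'/Y$, and $Y$ vanishes at real roots. If $-t$ is a root and $(-t,-X]$ contains no root and no critical point, Lemma 7(b) gives
$$A(-X)\ge\frac2{t-X}. \tag{12}$$

These relations, and the convexity of $Y$, are invariant under dilations of $s$. In each proof below we select a number $a>0$ and dilate so that $p(a)=1$. We then put $X=1+a$. With this normalization,
$$0<a<1,\qquad\omega^2=a(1-a)\le\tfrac14,\qquad h(X)=1+3a.$$
The function $p$ increases on $[0,\omega]$ and decreases afterwards. Since $p(X)>\frac12$, we have $p>\frac12$ on $[\min(a,\omega),X]$.

**Lemma 11.** *With this normalization, assume that $\kappa\le1$.*

(a) *If $\omega\le x\le X$, or if $0\le x\le\omega\le2\xi_j$, then $u_j(-x)\le2\varepsilon_j$.*

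(b) *If $\rho_j^2\ge2\xi_j^2$, then $u_j(-X)\le2\varepsilon_j-2X/(X^2+\rho_j^2)$.*

*Proof.* We have $u_j(-x)=2(\xi_j-x)/(x^2-2\xi_jx+\rho_j^2)$, so (a) is clear when $\xi_j=0$. Otherwise put $L=2/\varepsilon_j$. Then $L\ge\xi_j$, and $L\ge4$ because $2\varepsilon_j\le\kappa$. The inequality in (a) is equivalent to
$$F:=\xi_j(L-4x)+xL+2x^2-2\omega^2\ge0.$$
If $x\le\omega\le2\xi_j$, then $F\ge2\xi_j-2\omega^2\ge0$. If $x\ge\omega$ and $L\ge4x$, the inequality is evident. If $x\le X$ and $L<4x$, replacing $\xi_j$ by $L$ gives
$$F\ge(L-x)(L-2x)-2\omega^2\ge4(1-a)-2a(1-a)>0.$$

For (b), write
$$u_j(-X)+\frac{2X}{X^2+\rho_j^2}=\frac{2\xi_j}{X^2+\rho_j^2}\cdot\frac{\rho_j^2-X^2}{X^2-2\xi_jX+\rho_j^2}.$$
The first factor lies in $[0,\varepsilon_j]$. The second is at most $2$, because $\rho_j^2+3X^2\ge4\xi_jX$. ∎

**Proposition 12.** *No simple nonreal root is dominant if* (I) *holds, or if the following holds.*

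(II) *There is exactly one real root and exactly one free critical point, both are simple, and the root is the smaller of the two.*

*Proof.* Suppose that $i\omega$ is a simple dominant root.

*Case* (I). We have $0\le t_1<b_1<t_2<\dots<b_{r-1}<t_r$, and $r\ge2$ by Corollary 10. Put
$$\Sigma_i=\kappa+\sum_{l=i}^{r-1}\big(q_{l+1}p(t_{l+1})-p(b_l)\big),\qquad1\le i\le r.$$
By (11), $\Sigma_1\le0<\kappa=\Sigma_r$. Let $i$ be the largest index with $\Sigma_i\le0$. Normalize with $a=b_i$, and write $t=t_{i+1}$ and $q=q_{i+1}$. Then
$$\Sigma_{i+1}+q\,p(t)\le1. \tag{13}$$
Thus $p(t)<\frac12$, and so $t>X$. For $l>i$ we have $p(t_l)\ge p(b_l)$. The left-hand side of (13) is therefore at least $\kappa$, whence $\kappa\le1$.

We estimate the terms of (9) at $x=-X$. The nonreal roots contribute at most $-4p(X)+2\kappa$, by Lemma 11(a). The critical point $-a$ contributes $1$. Pairing $b_l$ with $t_{l+1}$ for $l<i$ shows that the real roots and critical points to the right of $-a$ contribute at most $-2/X$.

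For the remaining terms, note that
$$\vartheta(x)=\frac1{(x-X)p(x)}=\frac x{x-X}\Big(1+\frac{\omega^2}{x^2}\Big)$$
decreases to $1$ on $(X,\infty)$. For $i<l<r$ we have $\Sigma_l>0$, and hence
$$\frac{q_{l+1}}{t_{l+1}-X}-\frac1{b_l-X}\le\vartheta(t_{l+1})(\Sigma_l-\Sigma_{l+1})\le\vartheta(t_l)\Sigma_l-\vartheta(t_{l+1})\Sigma_{l+1}.$$
Sum over $l$ and add $(q-2)/(t-X)$. By (13), the result is at most
$$\vartheta(t)(1-2p(t))-\kappa=\frac{t^2-2t+\omega^2}{t(t-X)}-\kappa\le1-\kappa,$$
where we used $\omega^2\le t(1-a)$. Altogether,
$$A(-X)-\frac2{t-X}\le-4p(X)-\frac2X+2+\kappa<0,$$
since $p(X)>\frac12$ and $X<2$. This contradicts (12).

*Case* (II). Let $-t$ be the root and $-a$ the critical point, so that $a<t$. By (11), $\kappa+2p(t)\le p(a)$. Thus $a>0$, and after normalization $\kappa\le1$ and $t>X$. The imaginary part of (8) gives
$$\sum_jk_j\operatorname{Im}u_j(i\omega)=\frac1\omega+\frac{2\omega}{h(t)}-\frac\omega a\ge\frac a\omega.$$
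Let $J=\{j:\rho_j^2>\omega^2+2\xi_j^2\}$. Put $v_j=1/(\rho_j^2-\omega^2)$ for $j\in J$, and $V=\sum_Jk_jv_j$. By (10), $\operatorname{Im}u_j(i\omega)$ is at most $2\omega v_j$ for $j\in J$, and is nonpositive otherwise. Hence $V\ge1/(2(1-a))$. Since $v_j\le V/2$,
$$\sum_Jk_j\frac{2X}{X^2+\rho_j^2}=\sum_J\frac{2Xk_jv_j}{1+h(X)v_j}\ge\frac{4X}{2/V+h(X)}\ge\frac{4(1+a)}{5-a}.$$
Using Lemma 11(b) for $j\in J$ and Lemma 11(a) for the other indices, we obtain
$$A(-X)-\frac2{t-X}\le3-\frac{4(1+a)}{1+3a}-\frac{4(1+a)}{5-a}=-\frac{9-10a+17a^2}{(1+3a)(5-a)}<0.$$
This again contradicts (12). ∎

*Proof of Theorem 3(b).* By Lemma 8, any realization has $P$ and $Q$ coprime, satisfies (I), and has $N(\Delta)=N$ and $E(\Delta)=E$. Every unmarked root is therefore simple and nonreal. By Proposition 12, it is not dominant. ∎

When there is no real root, we first prove a weaker statement.

**Proposition 13.** *Assume that there is no real root and only one free critical point $c$, which is simple. Assume also that $T'<0$ on $(c,\infty)$. If a simple root $s_0$ and a multiple root $s_1$ are both dominant, then $c<\operatorname{Re}s_0$ and $|\operatorname{Im}s_1|>|\operatorname{Im}s_0|$.*

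*Proof.* Take $s_0=i\omega$ and $c=-a$. By (11), $\kappa\le p(a)$. So $a>0$, which is the first assertion, and $\kappa\le1$ after normalization.

Suppose that the second assertion fails. Then we may assume that $\xi_1=0$, $\eta_1\le\omega$ and $k_1\ge3$. It follows that
$$k_1u_1(x)=-k_1u_1(-x)\ge6p(x)\qquad(x\ge0). \tag{14}$$
The function $\Psi(x)=-(x+a)/T'(x)$ is positive on $\mathbb R$, and $\Psi'/\Psi=4p+\sum_jk_ju_j$. Since $T(-\infty)=-1$ and $T(+\infty)=0$,
$$\int_{\mathbb R}\frac{x+a}{\Psi(x)}\,dx=-1. \tag{15}$$
We shall show that this integral is positive. For $x\ge0$, put
$$w(x)=\frac1{\Psi(x)}+\frac1{\Psi(-x)},\qquad M(x)=h(x)^3w(x).$$

*Step 1: symmetrization.* By subadditivity of $\tanh$,
$$\Theta(x):=\frac{\Psi(x)-\Psi(-x)}{\Psi(x)+\Psi(-x)}=\tanh\Big(\sum_jk_j\operatorname{artanh}\frac{2\xi_jx}{x^2+\rho_j^2}\Big)\le\sum_jk_j\frac{2\xi_jx}{x^2+\rho_j^2}.$$
The expression $x^2(\rho_j^2+\omega^2)/(x^2+\rho_j^2)$ is concave in $x^2$. Bounding it by its tangent at $x^2=\omega^2$ gives $x\Theta(x)\le\omega^2+\lambda(x^2-\omega^2)$ for a constant $\lambda\ge0$. Therefore
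$$\frac{a+x}{\Psi(x)}+\frac{a-x}{\Psi(-x)}=w(x)\big(a-x\Theta(x)\big)\ge w(x)\big(a^2+\lambda(\omega^2-x^2)\big). \tag{16}$$

*Step 2: $M\ge M(\omega)$ on $[0,\omega]$, and $M$ is nonincreasing on $[\omega,X]$.* By (14), $h(x)^3/\Psi(x)$ decreases for $x>0$, and
$$\frac d{dx}\log\frac{\Psi(-x)}{h(x)^3}\ge4p(x)-\sum_{j\ne1}k_ju_j(-x). \tag{17}$$
On $[\omega,X]$, the right-hand side is positive by Lemma 11(a).

For $0\le x\le\omega$, integrate (17) from $x$ to $\omega$. The first term gives at least $(\omega^2-x^2)/\omega^2\ge2(\omega-x)$. The indices with $2\xi_j\ge\omega$ subtract at most $2(\omega-x)$ in total, by Lemma 11(a). For the other indices,
$$\int_x^\omega u_j(-t)\,dt=\log\frac{(x-\xi_j)^2+\eta_j^2}{(\omega-\xi_j)^2+\eta_j^2}\le0.$$
The integral of (17) is thus nonnegative, which completes the step.

*Step 3: the interval $[-X,X]$.* By Step 2, $h^2w=M/h$ is at least its value at $\omega$ on $[0,\omega]$, and at most that value on $[\omega,X]$. Since $p'=(\omega^2-x^2)/h^2$,
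$$\int_0^X(\omega^2-x^2)\,w(x)\,dx\ge h(\omega)^2w(\omega)\,p(X)>0.$$
Using $a\ge\omega^2$ and $\omega\le\frac12$, we also have
$$a^2\int_0^\omega w\,dx\ge\frac{M(\omega)}\omega\int_0^1\frac{dt}{(1+t^2)^3}=\frac{M(\omega)}\omega\Big(\frac14+\frac{3\pi}{32}\Big)>M(\omega)\ge M(X)>w(X).$$
By (16), the interval $[-X,X]$ contributes more than $w(X)$ to (15).

*Step 4: the tails.* The interval $(X,\infty)$ contributes a positive amount. By (9), (14) and Lemma 11(a),
$$A(-X)\le-10p(X)+3<-2.$$
Convexity then gives $Y(-X-t)\ge(1+t)Y(-X)$ for $t\ge0$. Consequently,
$$\int_{-\infty}^{-X}\frac{|x+a|}{\Psi(x)}\,dx=\int_{-\infty}^{-X}\frac{dx}{Y(x)^2}\le\frac1{Y(-X)^2}=\frac1{\Psi(-X)}<w(X).$$
The integral in (15) is therefore positive, a contradiction. ∎

### 2.4 Deformation of quasipolynomials and proof of (c)

Cutting $\mathbb H$ along a curve on which $R$ is real produces a new quasipolynomial.

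**Lemma 14.** *Let $\phi$ map $\mathbb H$ conformally onto a domain $G\subset\mathbb H$ that contains infinitely many roots. Assume that $\phi$ extends continuously to $\mathbb H\cup\mathbb R$, that $\phi(\zeta)\to\infty$ as $\zeta\to\infty$, and that $R(\phi(\mathbb R))\subset\widehat{\mathbb R}$. Then*
$$R(\phi(\zeta))=-e^{\beta\zeta}\,\widetilde P(\zeta)/\widetilde Q(\zeta)$$
*for some $\beta>0$ and some coprime real polynomials $\widetilde P,\widetilde Q$.*

*Proof.* By reflection, $R\circ\phi$ extends to a real meromorphic function on $\mathbb C$. Its zeros and poles form a bounded set. It therefore equals $-e^g\widetilde P/\widetilde Q$ for a real entire function $g$.

A nonzero rational function has bounded argument near infinity in $\mathbb H$, so $\operatorname{Im}(g-\phi)$ is bounded there. Thus $\operatorname{Im}g$ is bounded below on $\mathbb H$ and vanishes on $\mathbb R$. The Poisson representation gives $g(\zeta)=\beta\zeta+g(0)$ with $\beta\ge0$. Since $R\circ\phi=1$ has infinitely many solutions, $\beta\ne0$. ∎

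*Proof of Theorem 3(c).* By Lemma 8, $P$ and $Q$ are coprime. If $m$ is even, or if $\deg Q<m$, the marked pairs account for all zeros of $W$, and Corollary 10 applies.

We may thus assume that $\deg Q=m$ is odd and $2E=n+m-1$. Besides the marked pairs, $W$ has a single zero $c$, which is real and simple. We must show that no real root and no simple root is dominant.

The laps are $I_-=(-\infty,c)$ and $I_+=(c,\infty)$. Put $v=R(c)$. By Lemma 7(a), $v\ne0,\infty$. The same lemma shows that $P$ has no zero in $I_-$ and at most one in $I_+$, necessarily simple. As $n$ is even, $P$ has no real zero.

It follows that $R(I_+)$ is the arc from $v$ to $\infty$ that avoids $0$. The arc $R(I_-)$ leaves $v$ in the same direction, so it runs from $v$ through $\infty$ to $0$. In particular, $Q$ has exactly one real zero, which is simple.

When $v>0$, the point $c$ is a local minimum of $R$ on $\mathbb R$. A curve $\gamma$, along which $R$ is real and decreasing, then leaves $c$ vertically into $\mathbb H$. By Lemma 6, it can be continued through all values in $(0,v)$ if $v\le1$, and through all values in $(1,v)$ if $v>1$. This curve is simple. It stays in $\mathbb H$, since it meets no further critical point.

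*Case 1: $v<0$.* There is one real root $x$, and $x<c$. Thus (II) holds, and no simple nonreal root is dominant. If $x$ were dominant, the two sides of (8) at $x$ would have opposite signs.

*Case 2: $0<v\le1$.* Here $N(\Delta)=2$. By Lemma 8 and Proposition 12, no simple nonreal root is dominant. It remains to exclude the largest real root $x_1\ge c$.

Let $D$ be the cell above $I_-$, and let $\psi$ be the inverse of $R|_D$. The boundary values of $\psi$ on $\widehat{\mathbb R}\setminus\{0\}$ trace $I_-$ and $\gamma$.

For small $\delta$, the components of $\{|R|<\delta\}$ that contain zeros of $P$ are bounded. The image under $\psi$ of the half-disc of radius $\delta$ about $0$ is connected. It is also unbounded, since its closure contains the left end of $I_-$. It therefore avoids those components, and so $\psi$ tends to infinity at $0$.

Hence $\gamma$ tends to infinity and cuts $\mathbb H$ into $D$ and a second Jordan domain $G$. The latter contains all roots, zeros of $P$ and zeros of $Q$ that lie in $\mathbb H$.

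Map $\mathbb H$ conformally onto $G$ by $\phi$, with $\phi(0)=c$ and $\phi(\infty)=\infty$. Then $\phi$ maps $[0,\infty)$ increasingly onto $[c,\infty)$, and $R\circ\phi$ increases from $0$ to $\infty$ along $\mathbb R$. Lemma 14 gives a quasipolynomial with degrees $n$ and $m-1$ and with the same value of $E$. Its multiple pairs account for all its critical points.

Its only real root, $\zeta_1=\phi^{-1}(x_1)\ge0$, is therefore simple. By Corollary 10, it has a root $\zeta\in\mathbb H$ with $\operatorname{Re}\zeta>\zeta_1$. The measure in (5) is carried by $(-\infty,0]$, which implies
$$\operatorname{Re}\phi(\zeta)\ge\phi(\operatorname{Re}\zeta)>\phi(\zeta_1)=x_1.$$
Since $\phi(\zeta)$ is a root of $\Delta$, the root $x_1$ is not dominant.

*Case 3: $v>1$.* There is no real root, and $T'<0$ on $I_+$. Since $1$ is not an asymptotic value, $\gamma$ ends at a root $z_*\in\mathbb H$.

Parametrize $\gamma$ by half-plane capacity, with $t\in[0,t_*]$. Let $g_t:\mathbb H\setminus\gamma(0,t]\to\mathbb H$ be the conformal map with $g_t(z)-z\to0$ at infinity. We use the following standard facts about simple curves (Lawler, 2005, §§3.4 and 4.1). The image $c_t$ of the tip $\gamma(t)$ is real and continuous in $t$. The quantity $|g_t(z)-z|$ is uniformly bounded. The point $g_t(z_*)$ tends to $g_{t_*}(z_*):=c_{t_*}$ as $t\to t_*$. Finally,
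$$\partial_tg_t(z)=\frac2{g_t(z)-c_t}. \tag{18}$$

By Lemma 14, $R_t=R\circ g_t^{-1}$ defines a quasipolynomial $\Delta_t$. Its degrees are $n$ and $m$, because $\gamma$ meets no zero or pole of $R$. Its roots are the points $g_t(z)$ and their conjugates, where $z\in\mathbb H$ runs over the roots of $\Delta$. For $t<t_*$, multiplicities are preserved, and $R_t$ has on $\mathbb R$ a local minimum larger than $1$ at $c_t$. So $\Delta_t$ is again in Case 3, with free critical point $c_t$.

At $t=t_*$, the pair $z_*,\overline z_*$ merges into the real root $c_{t_*}$. Its multiplicity is $2\mu(z_*)$, since $g_{t_*}^{-1}$ doubles angles at the tip. The roots now account for $2E+1=n+m$ critical points, so none is free. By Corollary 10, no simple root of $\Delta_{t_*}$ is dominant. If $z_*$ is simple, then $\Delta_{t_*}$ is in Case 2, so $c_{t_*}$ is not dominant either.

Consider the set of times $t$ at which $g_t(z)$ is dominant for some simple root $z$ of $\Delta$. We have shown that it does not contain $t_*$. It is closed, because by (6) only finitely many of the trajectories can ever be dominant.

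Suppose that this set is nonempty. Let $t_0$ be its maximum, and let $z$ be a corresponding simple root. There is a multiple root $z'$ such that $g_t(z')$ is dominant along a sequence $t\downarrow t_0$. At $t_0$, both $g_t(z)$ and $g_t(z')$ are dominant, with a common real part $\sigma$, and
$$\partial_t\operatorname{Re}g_t(z')\ge\partial_t\operatorname{Re}g_t(z).$$
By (18), this means that, at $t=t_0$,
$$\frac{\sigma-c_t}{|g_t(z')-c_t|^2}\ge\frac{\sigma-c_t}{|g_t(z)-c_t|^2}.$$
But Proposition 13 gives $\sigma>c_t$ and $\operatorname{Im}g_t(z')>\operatorname{Im}g_t(z)$, a contradiction. The set is therefore empty. Taking $t=0$ completes the proof. ∎

### 2.5 Construction of realizations and proof of (a) and (d)

Conditions (3) are necessary by Lemma 8. Assume now that they hold, with $n$ and $m$ arbitrary.

By the second condition, we can write $\nu_j-1=n_j+m_j$ with nonnegative integers such that $2\sum_{j\ge1}n_j\le n$ and $2\sum_{j\ge1}m_j\le m$. By the first, we can then write $\max(N-1,0)=n_0+m_0$ with nonnegative integers such that
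$$n':=n_0+2\sum_{j\ge1}n_j\le n,\qquad m_0+2\sum_{j\ge1}m_j\le m.$$
We look for $R=e^sf(s)$ with $f$ rational. The *degrees* of $f$ are those of its numerator and denominator in lowest terms.

*Step 1: the real roots.* If $N=0$, take $f=1$. Otherwise, prescribing $r$ distinct real roots of multiplicities at least $\mu_i$ imposes $N$ linear conditions on the $N+1$ coefficients of polynomials $P,Q$ of degrees at most $n_0,m_0$. Take a nontrivial solution. Neither polynomial is zero, since $N>\max(n_0,m_0)$. By Lemma 8, they are coprime, their degrees are exactly $n_0$ and $m_0$, and the multiplicities are exactly $\mu_i$.

*Step 2: persistence of multiplicities.* Let $f_0=-P_0/Q_0$ be in lowest terms. Let $s_i$ be distinct zeros of $e^sf_0(s)-1$ of orders $d_i\ge2$. Near each $s_i$, let $F_0$ be the branch of $\log(e^sf_0)$ that vanishes at $s_i$.

If $F$ is holomorphic and close to $F_0$, then $F^{(d_i-1)}$ has a unique zero $s_i(F)$ near $s_i$. The multiple zeros persist exactly when
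$$\mathcal J(F):=\big(F^{(l)}(s_i(F))\big)_{i,\;0\le l\le d_i-2}=0.$$
The differential of $\mathcal J$ at $F_0$ is $\delta F\mapsto(\delta F^{(l)}(s_i))_{i,l}$.

Vary $P_0$ and $Q_0$, keeping their leading terms fixed. Then $\delta F=(Q_0\,\delta P-P_0\,\delta Q)/(P_0Q_0)$. By Bézout's identity, the numerator is an arbitrary polynomial of degree less than $\deg P_0+\deg Q_0$. Moreover, $\sum_i(d_i-1)\le\deg P_0+\deg Q_0$, by the count of critical points. Hermite interpolation shows that $\mathcal J$ is a submersion in these coefficients.

This holds for complex coefficients. It also holds for real coefficients and a self-conjugate set of points $s_i$, with conjugate-symmetric data as the target. Every $C^1$-small perturbation of a submersion has a zero near a given zero. Simple real roots persist under small real perturbations without any condition.

*Step 3: adding a pair.* Suppose that a real $f_0$ realizes part of the pattern. By Step 1, there is a real rational function $\chi_0$ of degrees $(n_j,m_j)$ such that $e^z\chi_0(z)-1$ has a zero of order $\nu_j$ at $0$.

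Let $f$ and $\chi$ vary near $f_0$ and $\chi_0$ as in Step 2, with $f$ real and $\chi$ complex. Put $\chi^*(z)=\overline{\chi(\overline z)}$, and consider the real function
$$R_\zeta(s)=e^sf(s)\,\frac{\chi(s-\zeta)\,\chi^*(s-\overline\zeta)}{|\chi_0(-\zeta)|^2}.$$
If $\zeta=\sigma+i\eta$, with $\eta\to+\infty$ and $\sigma=O(\log\eta)$, then
$$K(\zeta):=\frac{e^\zeta f_0(\zeta)\,\chi_0(\zeta-\overline\zeta)}{|\chi_0(-\zeta)|^2}\sim Ce^\zeta\eta^d$$
for some $C\in\mathbb C\setminus\{0\}$ and $d\in\mathbb Z$. Choose $\eta\equiv-\arg C$ modulo $2\pi$ and $\sigma=-\log(|C|\eta^d)$, so that $K(\zeta)\to1$.

Along this sequence, $R_\zeta(s)\to e^sf(s)$ near the roots already marked, and $R_\zeta(\zeta+z)\to e^z\chi(z)$ near $z=0$. The convergence is $C^1$ in the coefficients. The equations that preserve the old multiplicities and impose a root of multiplicity $\nu_j$ near $\zeta$ thus converge to a product of two submersions. They have a solution for large $\eta$.

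This adds the required pair and raises the degrees by $(2n_j,2m_j)$. After $\ell$ such steps, we obtain a realization of $\Pi$ in $\mathcal Q_{n',m}$.

*Step 4: raising the order.* If $n'<n$, multiply $P$ by $(1-\epsilon s)^{n-n'}$ with $\epsilon>0$ small, and restore the multiplicities by Step 2. This gives a realization in $\mathcal Q_{n,m}$ and proves (a).

In this last realization, the marked roots stay bounded as $\epsilon\to0$. By Rouché's theorem, there is also a root in the disc $|s-1/\epsilon|<1$, so no marked root is dominant. A pattern as in (d) satisfies (3) with $n-1$ in place of $n$. We can then arrange that $n'<n$, which proves (d).

Finally, a pattern satisfying (3) fails to satisfy it for $n-1$ exactly in cases (b) and (c). This proves the last assertion of Theorem 3. ∎

## 3. Illustrative examples

### 3.1 A single pair

Let $n\ge2$ and $m<n$. By Theorem 3, the largest multiplicity of a nonreal root in $\mathcal Q_{n,m}$ is
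$$\nu_*=\lfloor n/2\rfloor+\lfloor m/2\rfloor+1.$$
A pair of this multiplicity is always strictly dominant when $n$ is even, but need not be dominant when $n$ is odd.

If $n$ is even and $m$ is odd, the pair can be placed at any nonreal point. Indeed, this imposes $2\nu_*=n+m+1$ real linear conditions on $n+m+2$ coefficients. A nontrivial solution has $P,Q\ne0$, and Lemma 8 forces $\deg P=n$. The case $(n,m)=(2,1)$ is that of Mazanti et al. (2020).

If $n$ and $m$ are both even, then $2\nu_*$ exceeds $n+m+1$. For instance, if $\theta>0$ and $\tan\theta=\theta$, the function
$$\Delta(s)=s^2-2s+\theta^2+2-\frac2{\cos\theta}\,e^{-s}$$
has double roots at $\pm i\theta$. They are strictly dominant by Theorem 3(c).

### 3.2 Several multiple roots

The following table lists, for a few classes, the values of $(N,E)$ for which a pattern is realizable and induces dominance.

| $(n,m)$ | By Theorem 3(b) | In addition, by Theorem 3(c) |
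|---|---|---|
| $(2,1)$ | $(4,0),\ (2,1)$ | $(0,1),\ (1,1)$ |
| $(3,2)$ | $(6,0),\ (4,1),\ (2,2)$ | none |
| $(4,1)$ | $(6,0),\ (4,1),\ (2,2)$ | $(0,2),\ (1,2)$ |
| $(4,3)$ | $(8,0),\ (6,1),\ (4,2),\ (2,3)$ | $(0,3),\ (1,3)$ |

Only the totals $N$ and $E$ matter. In $\mathcal Q_{4,3}$, dominance is induced by a quadruple pair, by a triple pair together with a double pair, and by three double pairs.

In $\mathcal Q_{3,2}$, neither two double pairs nor a double real root induces dominance alone. Together they do, and they can occur in the same equation.

## 4. Concluding remarks

We have classified the multiplicity patterns that induce dominance for scalar retarded equations with real coefficients and one delay. For a fixed bound $m$ on the order of the delayed term, they are the patterns for which the order $n$ is minimal. The dominance of a real root of maximal multiplicity, and that of the double pair of Mazanti et al. (2020), are two instances of this rule.

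The dominance proofs use the retarded character of the equation through (6), and the presence of a single delay through the function $R$. The corresponding classifications for neutral equations and for equations with several delays are not addressed here.
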